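# A Short Proof of the STAR Bounds for Matrix Multiplication

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tang showed that two $n\times n$ matrices over a semiring can be multiplied cache-obliviously in $O(\sqrt p\log n)$ time (critical-path length), $O(n^2)$ space on $p=o(n^2/\log^2 n)$ processors, and an optimal number of serial cache misses. That proof develops two algorithms and splices them together. We prove the theorem directly, from one four-line recursion that needs neither lazy allocation nor a memory pool. The model is the same: a busy-leaves scheduler, a tall ideal cache, free forks and joins, and serialized concurrent writes. The shorter argument also improves the time bound to $O(\sqrt p+\log n)$.

## I. Introduction

Recursive matrix multiplication (MM) over a semiring $(S,\oplus,\otimes,0,1)$ splits each matrix into quadrants and uses

$$(X\otimes Y)_{ij}=(X_{i0}\otimes Y_{0j})\oplus(X_{i1}\otimes Y_{1j}),\qquad i,j\in\{0,1\}.\tag{1}$$

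Two of the eight subproducts contribute to each output quadrant, and there are two classic ways to keep them apart. The algorithm called CO2 in [1] runs them one after the other, which makes the critical path linear. The algorithm CO3 sends one of them to a temporary matrix, which costs space. The main theorem of Tang [1, Theorem 4] says that a hybrid, STAR-MM, has a sublinear critical path together with optimal space and cache bounds.

| Algorithm | Time $T_\infty$ | Space $S_p$ |
|---|---|---|
| CO2 | $O(n)$ | $O(n^2)$ |
| CO3 with stack allocation [3], [4] | $O(\log n)$ | $O(p^{1/3}n^2)$ |
| STAR-MM [1] | $O(\sqrt p\log n)$ | $O(n^2)$ |
| Theorem 1 | $O(\sqrt p+\log n)$ | $O(n^2)$ |
| Corollary 2 (no atomic operations) | $O(\sqrt p\log n)$ | $O(n^2)$ |

*Fig. 1. Bounds in the model of Sect. II, for $p=o(n^2/\log^2n)$ processors. Every row has $O(n^3)$ work and $O(n^3/(B\sqrt M)+n^2/B)$ serial cache misses, for cache size $M$ and line size $B$.*

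The proof in [1] has four stages. It analyzes an algorithm TAR, which accumulates atomically. It bounds the number of live tasks at each depth. It analyzes an algorithm SAR, whose sibling tasks compete for a lock on their parent's storage and otherwise draw on a memory pool. Finally, it places TAR above SAR. We know of no other proof, and we ask how much of this construction is needed.

**Our Contributions (Fig. 1):**

- We show that one rule suffices: *a call has a private output buffer exactly when its dimension is at most about $n/\sqrt p$.* No cell then receives more than $O(\sqrt p)$ updates, which gives the time bound. The buffers on any chain of nested calls hold $O(n^2/p)$ words, which gives the space bound. The cache bound is one geometric sum.
- A small change gives Tang's bounds with no atomic operations. Over a ring, the same proof also gives the quadratic-space Strassen theorem of [1].

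The cutoff $n/\sqrt p$ and the atomic accumulation into the output are Tang's. The stack and cache arguments are classical [2], [3], [5], and we give them in full. No theorem of [1] is used.

**Organization:** Sect. II fixes the models. Sect. III gives the algorithm and the proof. Sect. IV treats Strassen's algorithm. Sect. V concludes and discusses related works.

## II. Cost Models and Programming Model

We use the cost models of [1].

**Parallel Performance Model:** The work $T_1$ is the number of arithmetic operations. The time $T_\infty$ is their number along a critical path, that is, the running time on unboundedly many processors. Forks and joins are free, so an entrywise matrix operation without write conflicts takes $O(1)$ time.

A task is *live* from its start until it returns, and it returns only after its children do. The scheduler is assumed to have the *busy-leaves* property [2]: every live task with no live child occupies one of the $p$ processors. The space $S_p$ is the largest number of words in use at any moment.

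**Memory Model:** Concurrent reads take $O(1)$ time. An *update* $z\mathrel{\oplus}=x$ of a cell is atomic, and $h$ concurrent updates of one cell are served in some order in $O(h)$ time. Thus, if a cell receives $h$ updates in all, they are complete $O(h)$ steps after the last one is issued.

The cache complexity $Q_1$ counts the misses of the serial, depth-first execution in an ideal cache [5]. This cache has $M$ words, lines of $B$ words and optimal replacement, and it is tall: $M=\Omega(B^2)$. Matrices are stored by rows. As usual, the input fills at least one line.

**Programming Model:** Each task has a frame of $O(1)$ words, plus any local matrices it declares. The frame is released on return. In a serial execution the frames form an ordinary contiguous stack. A parallel loop unfolds as a balanced binary tree of tasks. Entrywise matrix operations are parallel loops, and when run serially they are scans.

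## III. A Four-Line MM Algorithm

### A. The Algorithm

Let $1\le p\le n^2$. We may assume that $n$ is a power of two, since padding with zeros takes a few scans and less than doubles $n$. Let $t$ be the power of two with

$$\frac{n}{2\sqrt p}<t\le\frac{n}{\sqrt p}.$$

Then $1\le t\le n$. We set the output $C$ to zero and call the procedure of Fig. 2 on $C$ and the two inputs.

```
MM(Z, X, Y)                  // m-by-m blocks; adds X ⊗ Y to Z
1  if m = 1:  Z ⊕= X ⊗ Y;  return
2  if m ≤ t:  D is a local m-by-m zero matrix;  else D is Z itself
3  parallel for i, j, k in {0,1}:  MM(D_ij, X_ik, Y_kj)
4  if m ≤ t:  Z ⊕= D         // one update per cell, all in parallel
```

*Fig. 2. The algorithm. A local matrix $D$ is called a buffer.*

Like STAR-MM, the algorithm uses $p$ only to set the cutoff, and it does not use $M$ or $B$.

### B. The Bounds

**Theorem 1.** *Let $n\ge2$ and $1\le p\le n^2$. In the model of Sect. II, MM multiplies two $n\times n$ matrices over a semiring with*

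$$T_1=O(n^3),\qquad T_\infty=O(\sqrt p+\log n),\qquad S_p=O(n^2+p\log n),$$

$$Q_1=O\!\left(\frac{n^3}{B\sqrt M}+\frac{n^2}{B}\right).$$

*In particular, for $p=o(n^2/\log^2n)$ it takes $O(\sqrt p\log n)$ time and $O(n^2)$ space, which proves [1, Theorem 4].*

*Proof.* **Correctness and work:** The updates that a call and its descendants make to $Z$ sum to $X\otimes Y$. This is clear for $m=1$. For $m>1$, induction and (1) show that line 3 adds $X\otimes Y$ to $D$. If $D$ is a buffer, line 4 then passes this sum on to $Z$. The order of updates is irrelevant, because $\oplus$ is associative and commutative.

There are $(n/m)^3$ calls of dimension $m$, and each performs $O(m^2)$ operations of its own. Summing over the powers of two $m\le n$ gives $O(n^3)$.

**Time bound:** A call of dimension at most $t$ updates each cell of its target $Z$ once, as its last action, and the calls below it never touch $Z$. Larger calls perform no arithmetic. So each cell of a buffer receives two updates, one for each value of $k$. Each cell of $C$ receives $n/t<2\sqrt p$ updates, one from each dimension-$t$ call whose target contains it.

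Run the algorithm on unboundedly many processors. The descent to dimension 1 takes $O(1)$ time per level. The return to dimension $t$ also takes $O(1)$ time per level, since a buffer cell receives only two updates. Hence all updates to $C$ are issued within $O(\log n)$ steps, and they are complete $O(\sqrt p)$ steps later.

**Space bound:** Consider a chain of nested tasks that starts at a call of dimension $m$. It has $O(1)$ frames per recursion level, followed by at most $O(\log m)$ frames of one entrywise loop. Its buffers have distinct power-of-two dimensions, each at most $\min(m,t)$. The chain therefore occupies

$$O\big(\min(m,t)^2+\log m\big)\ \text{words}.\tag{2}$$

Every live task lies on a chain from the root to a live task with no live child. By the busy-leaves property there are at most $p$ such chains. Thus

$$S_p=O(n^2)+p\cdot O(t^2+\log n)=O(n^2+p\log n).$$

**Cache bound:** Run the algorithm serially, with the same $t$. A call of dimension $m$, together with its descendants, touches three $m\times m$ blocks and, by (2), $O(m^2)$ consecutive words of the stack. These lie in $O(m^2/B+m)$ lines. Since the cache is tall, there is a constant $\epsilon>0$ such that these lines fit in it whenever $m\le\epsilon\sqrt M$. We may assume $\epsilon\sqrt M\ge1$, as otherwise $M,B=O(1)$ and the claimed bound is the trivial $O(n^3)$.

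If $n\le\epsilon\sqrt M$, the three contiguous matrices and the stack are loaded only once, for $O(n^2/B)$ misses.

Otherwise, let $s$ be the largest power of two with $s\le\epsilon\sqrt M$. For $m\ge s$ we have $m=\Omega(B)$, so $m^2/B+m=O(m^2/B)$. A call of dimension $s$ fits in cache and costs $O(s^2/B)$ misses, descendants included. A call of dimension $m>s$ costs $O(m^2/B)$ misses outside its recursive calls, for the scans in lines 2 and 4 and for $O(1)$ frames. Summing over powers of two,

$$Q_1=\sum_{s\le m\le n}\Big(\frac nm\Big)^3\,O\Big(\frac{m^2}{B}\Big)=O\Big(\frac{n^3}{Bs}\Big)=O\Big(\frac{n^3}{B\sqrt M}\Big).\tag{3}$$

∎

### C. Discussions

Whether a call has a buffer depends only on its dimension. The proof therefore never asks which sibling runs first or whose storage is free. The call stack supplies all the memory reuse that the cache bound needs. The sum (3) does not involve $t$, so the levels above and below the cutoff need no separate cache analyses.

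The time bound improves because the recurrence in [1] doubles the whole time of a subproblem at each level above the cutoff. Only the final additions to $C$ have to wait for one another, so the terms $\sqrt p$ and $\log n$ add. If binary forks are charged unit time, which [1] does not do, each level costs $O(\log n)$ and the same argument gives $O(\sqrt p+\log^2n)$.

For the original time bound, atomic updates can be dropped too.

**Corollary 2.** *Under the assumptions of Theorem 1, there is an algorithm without concurrent writes, locks or atomic operations that has $O(\sqrt p\log n)$ time and the same work, space and cache bounds.*

*Proof.* In a call with $m>t$, run the four children with $k=0$ before the four with $k=1$. In a call with $1<m\le t$, use one buffer for each value of $k$, and add both to $Z$ in line 4. Concurrent siblings now have disjoint targets, so no two writes conflict.

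A call of dimension $t$ takes $O(\log n)$ time, and each of the $\log_2(n/t)$ levels above it doubles the time. This gives $O(\sqrt p\log n)$. The other bounds follow as before, with twice as many buffers. ∎

## IV. Extension to Strassen's Algorithm

Over a ring, Strassen [6] expresses each quadrant of $X\otimes Y$ as a signed sum of at most four of seven products $U_r\otimes V_r$. Each $U_r$ is a signed sum of at most two quadrants of $X$, and each $V_r$ is such a sum for $Y$. Put $\omega=\log_27$ and $\delta=(3-\omega)/2=0.096\ldots$, the exponent abbreviated to $0.09$ in [1].

**Theorem 3.** *Let $n\ge2$ and $1\le p\le n^2$. In the model of Sect. II, two $n\times n$ matrices over a ring can be multiplied cache-obliviously in $O(p^\delta n^\omega)$ work, $O(\sqrt p+\log n)$ time and $O(n^2+p\log n)$ space, with*

$$Q_1=O\!\left(\frac{p^\delta n^\omega}{BM^{\omega/2-1}}+\frac{n^2}{B}\right).$$

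*Proof.* Change only the calls with $1<m\le t$. Such a call forms all $U_r$ and $V_r$ in local matrices. It computes the seven products recursively and in parallel, each into its own local zero matrix. It then adds the appropriate signed sum to each cell of $Z$ in a single update.

**Time and space bounds:** The call still has an $O(m^2)$-word frame, runs $O(1)$ entrywise loops, and updates each cell of its target once. Each local cell receives at most one update from a child. The time and space arguments of Theorem 1 apply unchanged.

**Work and cache bounds:** Only the number of calls of dimension $m$ changes. It is $(n/m)^3$ for $m\ge t$ and $(n/t)^3(t/m)^\omega$ for $m\le t$. In both cases it is at most

$$(n/t)^{3-\omega}(n/m)^\omega=O\big(p^\delta(n/m)^\omega\big).$$

Use this count in the work sum and in (3). Since $\omega>2$, the sums are geometric and are dominated by $m=1$ and $m=s$, respectively. They give $O(p^\delta n^\omega)$ work and $O(p^\delta n^\omega/(Bs^{\omega-2}))$ misses, where $s=\Theta(\sqrt M)$. The case $n\le\epsilon\sqrt M$ again costs $O(n^2/B)$ misses. ∎

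The term $p\log n$ pays for control frames, which the space recurrences of [1] do not count. With that convention, or whenever $p=O(n^2/\log n)$, Theorem 3 implies the first STAR-Strassen theorem of [1]. It also replaces that theorem's cache term $\sqrt p\,n^2/B$ by $n^2/B$.

## V. Conclusion and Related Works

**Concluding Remarks:** The STAR bounds follow from the ordinary eight-way recursion once the small calls have local buffers. Our claims are asymptotic. We have run no experiments, and lazy allocation may still save constant factors in practice.

**Related Works:** The closest work is Tang's [1]. From it we take the problem, the model, the cutoff, the atomic accumulation, and the idea of using Strassen's recursion only below the cutoff.

Covering the live tasks by $p$ chains is the space argument of Blumofe and Leiserson [2]. Blumofe et al. [3] analyzed recursive MM with stack-allocated temporaries at every level and obtained $O(p^{1/3}n^2)$ space. Blelloch and Gu [4] proved corresponding bounds, with optimal cache complexity and polylogarithmic span, for general grid computations. The algorithm of Corollary 2 is essentially that recursion placed below CO2. Our cache calculation is the standard one of [3] and [5].

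Das et al. [7] bound running time by counting the updates that each cell receives, as we do. They put a binary reducer of height $h$ on every output entry and obtain $\Theta(n/2^h+h)$ time with $n^22^h$ extra space. Their updates queue at the leaves of the reduction tree. Ours queue at the root, so that all buffers belong to small calls. Bentley et al. [8] combine private and shared buffers for self-attention, with the private buffers at the upper levels of the recursion.
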